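\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\expt}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pn}[1]{p_{\setminus #1}}
\newcommand{\qn}[1]{q_{\setminus #1}}
\newcommand{\Xnot}[1]{\mathbf{X}_{\setminus #1}}
\newcommand{\PNB}{P_{\mathrm{PNB}}}
\newcommand{\NB}{P_{\mathrm{NB}}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Asymptotic Optimality of the Pseudo Na\"{i}ve Bayes Rule -- An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who never sees the ground truth can still weight each expert by how often that expert sides with the majority of the others. The main theorem of Sev\"uktekin and Singer states that the resulting pseudo na\"{i}ve Bayes rule retains all but a vanishing fraction of the committee potential of the optimal rule, at a rate set by the error of majority voting. This paper proves that theorem from one inclusion of events and one use of the mean value theorem. The inclusion also replaces an invalid step in the original proof. The constant computed in that proof is too small, and the one obtained here is within a factor of four of the best possible. The same estimate shows, without the Kearns--Saul inequality, that the rule attains the optimal error exponent.
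\end{abstract}

\begin{IEEEkeywords}
Opinion aggregation, pseudo competence, committee potential, weighted majority voting.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{H}{ow} much an opinion should count depends on how often its source is right. For conditionally independent experts of known competence, the best decision is a majority vote weighted by log-odds, known as the \textit{na\"{i}ve Bayes} rule \cite{nitzan}. Berend and Kontorovich showed that its probability of error is governed by a \textit{committee potential} \cite{berend}, using an inequality of Kearns and Saul \cite{kearns}. Gao, Lu, and Zhou identified the exact error exponent and showed that sufficiently accurate competence estimates attain it \cite{gao}. The corresponding finite-size bounds were sharpened in \cite{manino,avital}.

Without labeled tasks, competence has to be inferred from the opinions themselves. One may fit it by expectation maximization \cite{dawid}, or use agreement with the majority as a proxy \cite{grofman}. Li and Yu bounded the error after one round of such reweighting with linear weights \cite{li}, and Abramowitz and Mattei studied log-odds weights derived from agreement with an imperfect judge \cite{abramowitz}. Sev\"uktekin and Singer take the judge of each expert to be the majority of the remaining experts, and call the probability of agreement the \textit{pseudo competence} \cite{blind,source}. Their main theorem \cite[Theorem 2]{source} asserts that log-odds weights built from pseudo competences are asymptotically optimal, as measured by the committee potential. Theirs is the only earlier argument for this theorem that we know of.

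This paper gives a simpler and complete proof. Section \ref{sec:def} sets up the model and recalls the claim. Section \ref{sec:potential} states the theorem with an explicit constant, compares the two arguments, and shows that the constant is nearly optimal. Section \ref{sec:error} draws the consequences for the probability of error. All proofs are in the appendices. Appendix \ref{app:main} is the entire proof of the main theorem and does not depend on the other two.

\section{Notation, Background, and Problem Definition}
\label{sec:def}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and assume $N\geq2$. Vectors are bold, $\Xnot{i}$ is $\mathbf{X}=(X_1,\dots,X_N)$ with entry $i$ deleted, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, and $\sim$ means that the ratio of the two sides tends to one. Dependence on $N$ is usually suppressed.

\subsection{Background}
The model and definitions are those of \cite{source}. A hidden state $Y$ is uniform on $\{-1,1\}$. Expert $i$ reports $X_i=YZ_i$, where the signs $Y,Z_1,Z_2,\dots$ are mutually independent. The \textit{competence} of the expert is $p_i=\prob{Z_i=1}$, and $q_i=1-p_i$. Majority voting is denoted by $V(\cdot)$. Ties may be broken in any way that uses only the opinions being counted and independent randomness.

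\begin{definition}[Consistency]
The \textit{rate} of a committee $\{p_i\}_{i\in\mathbb{N}}$ is
\begin{equation*}
a_N=\inf_{n\geq N}\prob{V(X_1,\dots,X_n)=Y}.
\end{equation*}
The committee is consistent if $a_N\to1$.
\end{definition}

\begin{definition}[Absolute Balance]
A committee is absolutely balanced with parameter $\gamma\in(0,1/2)$ if $\gamma<p_i<1-\gamma$ for all $i$.
\end{definition}

Experts who are worse than chance are allowed. Among the first $N$ experts, the \textit{peers} of expert $i$ err with probability
\begin{equation*}
\qn{i}=1-\pn{i}=\prob{V(\Xnot{i})\neq Y}.
\end{equation*}
The pseudo competence is $\tilde p_i=\prob{X_i=V(\Xnot{i})}$. The event that the peers err is independent of $Z_i$, and agreement means that both sides are right or both are wrong. Hence,
\begin{equation}
\label{eq:pseudo}
\tilde p_i=p_i\pn{i}+q_i\qn{i}=p_i-(p_i-q_i)\qn{i}.
\end{equation}

\subsection{Problem Definition}
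The na\"{i}ve Bayes (NB) and pseudo na\"{i}ve Bayes (PNB) rules output $\sign(\mathbf{w}^\top\mathbf{X})$ and $\sign(\tilde{\mathbf{w}}^\top\mathbf{X})$ respectively, where
\begin{equation*}
w_i=\log\frac{p_i}{q_i},\qquad \tilde w_i=\log\frac{\tilde p_i}{1-\tilde p_i}.
\end{equation*}
The true and pseudo committee potentials are
\begin{equation*}
\Phi=\sum_{i=1}^N\left(p_i-\tfrac12\right)w_i,\qquad
\tilde\Phi=\sum_{i=1}^N\left(p_i-\tfrac12\right)\tilde w_i.
\end{equation*}
The claim of \cite[Theorem 2]{source} is that, for some positive function $C$, every absolutely balanced and consistent committee obeys
\begin{equation}
\label{eq:claim}
\frac{\tilde\Phi}{\Phi}\geq1-C\left(\tfrac12-\gamma\right)\rho_N\longrightarrow1,
\quad \rho_N=\frac{1-a_N}{a_N-1/2}.
\end{equation}
It is implicit that $a_N>1/2$, since otherwise $\rho_N$ is negative or undefined. This forces some $p_i\neq1/2$ with $i\in[N]$, so $\Phi>0$.

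\section{The Pseudo Na\"{i}ve Bayes Rule and Its Committee Potential}
\label{sec:potential}

\subsection{Convergence of the Potentials}
Absolute balance says that $|w_i|<W$, where $W=\log\frac{1-\gamma}{\gamma}$. Define
\begin{equation*}
K=\frac{\sinh W}{W},\qquad \delta_N=\frac{2K}{\gamma}(1-a_N).
\end{equation*}

\begin{thm}
\label{thm:main}
Consider a consistent committee with rate $a_N$ that is absolutely balanced with parameter $\gamma$. For all $N$ and all $i\in[N]$ with $p_i\neq1/2$,
\begin{equation}
\label{eq:weights}
0\leq1-\frac{\tilde w_i}{w_i}\leq2K\qn{i}\leq\delta_N.
\end{equation}
Consequently, whenever $a_N>1/2$,
\begin{equation*}
1\geq\frac{\tilde\Phi}{\Phi}\geq1-\delta_N\geq1-\frac{K}{\gamma}\rho_N\longrightarrow1.
\end{equation*}
Thus \eqref{eq:claim} holds with $C(1/2-\gamma)=K/\gamma$.
\end{thm}

The proof, in Appendix \ref{app:main}, rests on two observations. First, if an expert and its peers are both wrong, then so is the full majority. Second, the peers' errors move $p_i$ toward $q_i$, and between those two points the log-odds function is no steeper than it is at $p_i$. The second observation alone gives the finite-size form of the theorem.

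\begin{corollary}
\label{cor:finite}
An absolutely balanced committee of size $N$ with $\Phi>0$ satisfies
\begin{equation*}
\tilde\Phi/\Phi\geq1-2K\max_{i\in[N]}\qn{i}.
\end{equation*}
In particular, $\tilde\Phi/\Phi\geq1-\delta$ if every $i\in[N]$ has $\pn{i}>1/2$ and $\qn{i}/(\pn{i}-1/2)\leq\delta/K$.
\end{corollary}

The last assertion is \cite[Corollary 1]{source} with its original constant. Indeed, $K=C_0(1/2-\gamma)$ for the function
\begin{equation*}
C_0(x)=\frac{4x}{(1-4x^2)\log\frac{1+2x}{1-2x}}
\end{equation*}
computed in \cite[Appendix D]{source}.

The idea of comparing $\tilde w_i$ with $w_i$ to first order, one expert at a time, comes from that appendix. There, the pseudo odds are rewritten as a perturbation of the true odds in the variable $1/(2\pn{i}-1)-1$, and a Taylor series is truncated. That route needs $\pn{i}>1/2$, the sign of the Taylor remainder, and the monotonicity of $C_0$, the last two of which are left to the reader. We work directly with \eqref{eq:pseudo}, which is affine in $\qn{i}$. There is then no rewriting of the odds, no remainder, and no condition on the peers. The constant appears as $\sinh(w)/w$, whose power series shows its monotonicity.

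\subsection{Dependence on the Balancing Parameter}
The statement of \cite[Theorem 2]{source} leaves $C$ unspecified. Its proof arrives at $C=C_0$ by asserting that $\pn{i}\geq a_N$. For committees with that extra property, Corollary \ref{cor:finite} gives the same bound $1-K\rho_N$.

In general, however, deleting an expert can make the majority worse. Let every $p_i$ equal $0.9$, and take $\gamma=0.05$ and $N=3$. Then $\pn{i}=0.9<0.972=a_3$ and $\tilde p_i=0.82$, so
\begin{equation*}
\tilde\Phi/\Phi\approx0.690<0.809\approx1-K\rho_3.
\end{equation*}
The failure persists for large committees and for every $\gamma$.

\begin{prop}
\label{prop:sharp}
Fix $\gamma\in(0,1/2)$. Suppose that every consistent committee with balancing parameter $\gamma$ satisfies $\tilde\Phi/\Phi\geq1-c\rho_N$ for all sufficiently large $N$. Then
\begin{equation*}
c\geq\frac{K}{4\gamma(1-\gamma)}>K.
\end{equation*}
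\end{prop}

The proof is in Appendix \ref{app:sharp}. So no argument can establish \eqref{eq:claim} with $C=C_0$, and the constant in Theorem \ref{thm:main} exceeds the best possible one by a factor of at most $4(1-\gamma)$.

\section{Performance Guarantees for the Pseudo Na\"{i}ve Bayes Rule}
\label{sec:error}
Let $\NB$ and $\PNB$ be the probabilities of error of the two rules. In \cite{source}, $\tilde\Phi$ is tied to $\PNB$ through the Kearns--Saul inequality and an adaptation of the lower-bound proof in \cite{berend}. Since \eqref{eq:weights} controls each weight separately, neither is needed for asymptotic optimality. The relevant quantity is the Bhattacharyya exponent
\begin{equation*}
B=-\frac12\sum_{i=1}^N\log(4p_iq_i),
\end{equation*}
which is the optimal exponent found in \cite{gao}.

\begin{thm}
\label{thm:error}
Under the hypotheses of Theorem \ref{thm:main}, the following hold.
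\begin{enumerate}
\item Finite size: for every $N$,
\begin{align*}
\left(1-\frac{\delta_N^2}{2\gamma}\right)B&\leq-\log\PNB\leq-\log\NB\\
&\leq B+\sqrt{B/\gamma}+\log2.
\end{align*}
\item Optimality: $\log\PNB/\log\NB\to1$, and
\begin{equation*}
\left(\tfrac12-o(1)\right)\tilde\Phi\leq-\log\PNB\leq(1+o(1))\tilde\Phi.
\end{equation*}
\item Reliable peers: if $\pn{i}\geq1/2$ for all $i\in[N]$, then $\PNB\leq e^{-\tilde\Phi/2}$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:error}. Part 1 shows that the relative loss in the guaranteed exponent is only quadratic in $1-a_N$. Part 2 recovers, for large $N$, the relation $-\log\PNB\asymp\tilde\Phi$ through which \cite{source} interprets its theorem, and Part 3 is the upper bound on $\PNB$ given there. As in \eqref{eq:claim}, the pseudo competences are exact throughout. Their estimation from finitely many tasks \cite[Section VI]{source} is a separate question that we do not treat.

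\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
If the peers of expert $i$ err, then $\sum_{j\neq i}Z_j\leq0$. If also $Z_i=-1$, then a strict majority of all $N$ experts is wrong. The two events are independent, so
\begin{equation}
\label{eq:peers}
\gamma\qn{i}\leq q_i\qn{i}\leq\prob{V(\mathbf{X})\neq Y}\leq1-a_N.
\end{equation}

By \eqref{eq:pseudo}, $\tilde p_i$ lies between $p_i$ and $q_i$. On that interval, $\log\frac{x}{1-x}$ has derivative $\frac{1}{x(1-x)}\in\big(0,\frac{1}{p_iq_i}\big]$. Since $p_i-q_i$ and $w_i$ have the same sign, the mean value theorem gives
\begin{equation}
\label{eq:mvt}
0\leq\frac{w_i-\tilde w_i}{w_i}\leq\qn{i}\frac{p_i-q_i}{p_iq_iw_i}
=2\qn{i}\frac{\sinh w_i}{w_i}\leq2K\qn{i}.
\end{equation}
Here $\frac{p_i-q_i}{p_iq_i}=\frac{p_i}{q_i}-\frac{q_i}{p_i}=2\sinh w_i$, and $\frac{\sinh w}{w}=\sum_{k\geq0}\frac{w^{2k}}{(2k+1)!}$ increases with $|w|$. Together, \eqref{eq:peers} and \eqref{eq:mvt} prove \eqref{eq:weights}.

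Multiply \eqref{eq:weights} by $(p_i-\frac12)w_i>0$ and sum over $i$. Experts with $p_i=\frac12$ contribute to neither potential, so $0\leq\Phi-\tilde\Phi\leq\delta_N\Phi$. Finally, $2(1-a_N)\leq\rho_N$ when $a_N>\frac12$, and $\rho_N\to0$ by consistency.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Sum \eqref{eq:mvt}, which uses only absolute balance, in the same way. For the last assertion, note that $2\qn{i}\leq\qn{i}/(\pn{i}-\frac12)$.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}
\begin{proof}
Give every expert the same competence $p\in(\frac12,1-\gamma)$, and write $q=1-p$ and $w=\log(p/q)$. Let $e_n$ be the probability that the majority of $n$ experts errs. The law of large numbers gives $e_n\to0$, so the committee is consistent. A tied vector of opinions is equally likely under both states, so every tie-breaking rule errs on a tie with probability $\frac12$.

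We use the classical recursion for a homogeneous jury; see, for instance, \cite{grofman}. Let $S=Z_1+\dots+Z_{2k-1}$ and
\begin{equation*}
d_k=\binom{2k-1}{k}(pq)^k=p\,\prob{S=-1}=q\,\prob{S=1}.
\end{equation*}
One or two further opinions can change the verdict only when $S=\pm1$. Therefore,
\begin{align*}
e_{2k-1}-e_{2k}&=\tfrac12d_k-\tfrac12d_k=0,\\
e_{2k-1}-e_{2k+1}&=pd_k-qd_k>0.
\end{align*}
It follows that $a_N=1-e_N$ and that
\begin{equation*}
\frac{e_{2k+1}}{e_{2k}}=\frac{\sum_{j\geq k}d_{j+1}}{\sum_{j\geq k}d_j}\longrightarrow4pq,
\end{equation*}
because $d_{j+1}/d_j=\frac{4j+2}{j+1}pq\to4pq$.

Now let $N=2k+1\to\infty$. Every expert has $\qn{i}=e_{2k}$, so $\tilde p_i=p-(p-q)e_{2k}$. Differentiating the log-odds at $p$ gives
\begin{equation*}
1-\frac{\tilde\Phi}{\Phi}=\frac{w-\tilde w_1}{w}\sim2e_{2k}\frac{\sinh w}{w},
\end{equation*}
while $\rho_N\sim2e_{2k+1}$. Hence $c\geq\sinh(w)/(4pqw)$. Letting $p\uparrow1-\gamma$ proves the first inequality, and $4\gamma(1-\gamma)<1$ gives the second.
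\end{proof}

\section{Proof of Theorem \ref{thm:error}}
\label{app:error}
Let $h(x)=\log\cosh(x/2)$. At $x=\log(p/q)$ with $q=1-p$,
\begin{equation*}
h(x)=-\tfrac12\log(4pq),\quad h'(x)=p-\tfrac12,\quad h''(x)=pq.
\end{equation*}
Thus $B=\sum_ih(w_i)$ and $\Phi=\sum_iw_ih'(w_i)$. We have $h(0)=h'(0)=0$, with $h''\leq\frac14$ everywhere and $h''\geq\gamma/2$ on $[-W,W]$. Integrating twice gives
\begin{equation}
\label{eq:quad}
h(x)\leq x^2/8,\qquad\|\mathbf{w}\|^2\leq4B/\gamma.
\end{equation}
Moreover, $h$ is even, and $h'(x)=\frac12\tanh(x/2)$ is increasing and concave on $[0,\infty)$. Integrating once gives
\begin{equation}
\label{eq:hphi}
\tfrac12xh'(x)\leq h(x)\leq xh'(x).
\end{equation}

Since $\prob{Z_i=z_i}=\sqrt{p_iq_i}\,e^{w_iz_i/2}$, the law of $\mathbf{Z}=(Z_1,\dots,Z_N)$ is
\begin{equation}
\label{eq:law}
\prob{\mathbf{Z}=\mathbf{z}}=2^{-N}e^{-B}e^{\mathbf{w}^\top\mathbf{z}/2}.
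\end{equation}
A vote with weights $\mathbf{u}$ can err only if $\mathbf{u}^\top\mathbf{Z}\leq0$. By Markov's inequality and \eqref{eq:law}, its probability of error is at most
\begin{equation}
\label{eq:markov}
\expt{e^{-\mathbf{u}^\top\mathbf{Z}/2}}=\exp\Big(-B+\sum_{i=1}^Nh(w_i-u_i)\Big).
\end{equation}
The choice $\mathbf{u}=\mathbf{w}$ gives the Bhattacharyya bound $\NB\leq\prod_i\sqrt{4p_iq_i}$, which is \cite[Theorem 1]{source}.

\begin{proof}[Proof of Part 1]
By \eqref{eq:weights}, $|w_i-\tilde w_i|\leq\delta_N|w_i|$. This also holds when $p_i=\frac12$, where both weights vanish. Then \eqref{eq:quad} gives
\begin{equation*}
\sum_{i=1}^Nh(w_i-\tilde w_i)\leq\frac{\delta_N^2\|\mathbf{w}\|^2}{8}\leq\frac{\delta_N^2B}{2\gamma},
\end{equation*}
and \eqref{eq:markov} with $\mathbf{u}=\tilde{\mathbf{w}}$ proves the first inequality.

Next, $\prob{\mathbf{X}=\mathbf{x},Y=y}=\frac12\prob{\mathbf{Z}=y\mathbf{x}}$. By \eqref{eq:law}, the NB rule picks a more probable state for every $\mathbf{x}$. It therefore minimizes the probability of error, which proves the second inequality.

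For the third, we reproduce the argument of Kontorovich and Avital \cite[Theorem 4]{avital}. Let $\mathbf{U}$ be uniform on $\{-1,1\}^N$. Summing the smaller of the two joint probabilities over $\mathbf{x}$ gives
\begin{equation*}
\NB=\tfrac12e^{-B}\,\expt{e^{-|\mathbf{w}^\top\mathbf{U}|/2}}\geq\tfrac12e^{-B-\|\mathbf{w}\|/2},
\end{equation*}
by Jensen's inequality and $\expt{(\mathbf{w}^\top\mathbf{U})^2}=\|\mathbf{w}\|^2$. By \eqref{eq:quad}, $\|\mathbf{w}\|/2\leq\sqrt{B/\gamma}$.
\end{proof}

\begin{proof}[Proof of Part 2]
The NB rule is no worse than majority voting, so $\NB\leq1-a_N\to0$. The last inequality of Part 1 then forces $B\to\infty$. Since $\delta_N\to0$, Part 1 gives $-\log\PNB\sim B\sim-\log\NB$. Finally, $\Phi/2\leq B\leq\Phi$ by \eqref{eq:hphi}, and $\tilde\Phi\sim\Phi$ by Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Part 3]
By \eqref{eq:pseudo}, $\tilde p_i$ now lies between $\frac12$ and $p_i$, so $\tilde w_i=\lambda_iw_i$ for some $\lambda_i\in[0,1]$. Convexity of $h$ gives $h(w_i-\tilde w_i)\leq(1-\lambda_i)h(w_i)$. Hence, by \eqref{eq:markov} and \eqref{eq:hphi},
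\begin{equation*}
-\log\PNB\geq\sum_{i=1}^N\lambda_ih(w_i)\geq\frac12\sum_{i=1}^N\tilde w_ih'(w_i)=\frac{\tilde\Phi}{2}.\qedhere
\end{equation*}
\end{proof}

\end{document}
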